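# Sparse Principal Components in Sublinear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis is a standard example of a problem in which limited computation appears to cost data. We study this cost when the limited resource is memory. An algorithm with $s$ bits of memory reads a stream of samples from $N(0,I_d+\beta vv^T)$, where $v$ has $k$ nonzero entries, each equal to $\pm k^{-1/2}$. For one pass and all memory sizes from polylogarithmic to nearly $d$, we show that detecting the spike takes $\beta^{-2}\min\{d,\,k^2+dk/s\}$ samples, up to logarithmic factors. Once the memory can hold the answer, estimating the spike takes $\beta^{-2}\min\{d^2/s,\,k^2+dk/s\}$ samples. We also determine the cost of detection in $p$ passes when $ps\le\max\{d/k,\sqrt d\}$. The previous lower bound, for a small constant $\beta$, was $d^{0.99}/(kps)$. Our bounds improve on it by a factor of $k^2$ or more once $s\ge k$. They also show that the $k^2$ sample barrier, conjectured for polynomial time, holds unconditionally for one pass and sublinear memory.

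**Keywords:** Sparse PCA, spiked covariance model, streaming algorithms, memory–sample tradeoffs, statistical–computational gaps.

## 1 Introduction

A statistical procedure that runs on a data stream spends two resources, *samples* and *memory*. Sparsity is known to save samples. It might also be expected to save memory, since a sparse answer has a short description. In this paper we determine how far the two savings are compatible for principal component analysis.

The data are independent vectors $X_1,\dots,X_n\in\mathbb R^d$ drawn from

$$P_v=N(0,I+\beta vv^T),$$

where $v$ is an unknown unit vector with $k$ nonzero entries of equal magnitude. *Detection* asks us to distinguish $P_v$ from $N(0,I)$, and *estimation* asks for a vector correlated with $v$. With unlimited resources, about $k/\beta^2$ samples suffice for both. Known polynomial time methods need about $\min\{k^2,d\}/\beta^2$.

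We allow unlimited computation, but only $s$ bits may be carried from one sample to the next. Garg, Hastings, Pabbaraju and Sharan (2026) proved that detection in $p$ passes needs $n=\Omega(d^{0.99}/(kps))$ when $\beta$ is a small constant. They noted that even with logarithmic memory this leaves a gap of a factor $k$ to the best known test.

Our first result closes that gap for spikes with unknown signs. The statements below omit logarithmic factors and an upper bound on $\beta$, which permits a small constant $\beta$ whenever $k\ge\log d$.

**Tradeoff (Theorem 3.3):** *Detection with $p$ passes and $s$ bits requires*

$$n\gtrsim\frac1{\beta^2}\min\Big\{d,\ \frac{dk}{ps},\ \frac{d^2}{(ps)^2}\Big\}.$$

For $k\le\sqrt d$ this bound falls to $k^2/\beta^2$ at $ps=d/k$. Our second result shows that, in one pass, raising the memory from $d/k$ to nearly $d$ brings no further gain.

**Barrier (Theorem 4.1):** *If $s\ll d/\beta$, then one-pass detection requires*

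$$n\gtrsim\frac1{\beta^2}\min\Big\{d,\ k^2,\ \frac{d^2}{s}\Big\}.$$

For estimation, both bounds hold with the term $d$ removed. Our third result supplies matching algorithms.

**Optimal rates (Theorem 5.1 and Corollary 5.2):** *For one pass and $s\ll d$,*

$$n_{\rm detect}\asymp\frac1{\beta^2}\min\Big\{d,\ k^2+\frac{dk}s\Big\},\qquad n_{\rm estimate}\asymp\frac1{\beta^2}\min\Big\{\frac{d^2}s,\ k^2+\frac{dk}s\Big\},$$

*where the first formula assumes $s\gg1$ and the second assumes $s\gg k$.*

For $k\le\sqrt d$, detection therefore has three regimes.

| Memory | $s\le k$ | $k\le s\le d/k$ | $d/k\le s\ll d$ |
|---|---|---|---|
| $\beta^2\, n_{\rm detect}$ | $d$ | $dk/s$ | $k^2$ |

For $k\gg\sqrt d$, sublinear memory makes estimation harder than detection.

Section 2 reviews earlier work. Sections 3 and 4 prove the two lower bounds, and Section 5 gives the algorithms. The technical lemmas are proved in Section 6. Section 7 describes what remains open.

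## 2 Background and Related Work

### 2.1 Sparse Principal Components

Johnstone and Lu (2009) proposed diagonal thresholding, which selects the coordinates of largest sample variance. Amini and Wainwright (2009) showed that it needs about $k^2\log d$ samples at constant signal strength. Berthet and Rigollet (2013a) showed that about $k\log d$ samples suffice for detection by exhaustive search. Under the planted clique conjecture, a gap of this kind is unavoidable in polynomial time (Berthet and Rigollet, 2013b; Brennan and Bresler, 2019).

Streaming algorithms for sparse PCA include those of Yang and Xu (2015) and Kumar and Sarkar (2024). These store at least one vector in $\mathbb R^d$. Our algorithms apply diagonal thresholding, iterative thresholding (Ma, 2013) and the block power method (Mitliagkas, Caramanis and Jain, 2013) to random subsets of the coordinates.

### 2.2 Memory Lower Bounds

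Shamir (2014) and Dagan and Shamir (2018) studied the detection of one correlated pair of coordinates when the correlation is polynomially small. Steinhardt and Duchi (2015) treated sparse regression, and Braverman et al. (2016) treated sparse mean estimation under communication limits.

The closest work is that of Garg et al. (2026). Their hard spikes are nonnegative and have contiguous support. With small memory their bound is nearly tight for that family, so a stronger bound needs different instances. We use a uniformly random support with random signs.

Pensia, Gupta and Vedantam (2026) prove a one-pass bound of $\Omega(dk/n^{2/m})$ bits for certain sparse non-Gaussian component models that match $2m-1$ Gaussian moments. A variance spike matches only one moment, and at $m=1$ their expression is $dk/n^2$.

### 2.3 Techniques

Discarding probability mass when a likelihood ratio becomes large is an idea from Raz (2017). Charging a later memory state for its information about each earlier sample follows Braverman, Garg and Woodruff (2020). Our treatment of the diagonal adapts the embedding of Brennan, Bresler and Huleihel (2019). Lemma 4.4(a) is a sequential form of Maurey's sampling argument, which Rudelson and Vershynin (2008) used for restricted isometries.

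We use four standard facts, in which $\gamma=N(0,I)$.

* **Transport** (Talagrand, 1996). If the law of $y$ has relative entropy $\kappa$ with respect to $\gamma$, then $y$ can be coupled to $z\sim\gamma$ so that $\mathbb E\|y-z\|^2\le2\kappa$.
* **Concentration** (Borell, 1975). If $\gamma(\mathcal Z)\ge1/2$, then the points at distance more than $r$ from $\mathcal Z$ have measure at most $e^{-r^2/2}$.
* **Hypercontractivity** (Bonami, 1970). A polynomial $f$ of degree at most two in random signs satisfies $\|f\|_4\le3\|f\|_2$.
* **Sampling** (Hoeffding, 1963). The expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement.

## 3 Memory and Samples Trade Off Inversely

Let $\mathcal V$ be the set of vectors in $\{0,\pm k^{-1/2}\}^d$ with exactly $k$ nonzero entries, and let $\pi$ be uniform on $\mathcal V$. We write $S$ for the support of $v$. Throughout, $d$ exceeds an absolute constant, $1\le k\le d$, and

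$$0<\beta\le c_0\,\frac{k}{k+\log d}\tag{1}$$

for a small absolute constant $c_0$. Put

$$\ell=\log(2d/\beta),\qquad\Lambda=100\,\ell,\qquad\nu=e^{-\Lambda}.$$

We choose $c_0$ so that (1) implies $\beta(k+\Lambda)\le k/200$. The letter $C$ denotes a large absolute constant that may change from line to line. We write $a\lesssim b$ for $a\le\ell^Cb$, and $a\asymp b$ if also $b\lesssim a$. In the lower bounds we may assume $n\le d^2/\beta^2$, so that $n,d\le\nu^{-1/50}$.

**Definition 3.1 (Streaming algorithm).** An $(n,s,p)$-algorithm reads $X_1,\dots,X_n$ in order, $p$ times, and keeps a state in $\{0,1\}^s$, where $s\ge1$. Each new state is an arbitrary measurable function of the old state, the current sample, the time, the pass and a random seed. The seed is not charged to memory. The output is a function of the final state and the seed.

**Definition 3.2 (Success).** The algorithm *detects* if, for every $v\in\mathcal V$, its error probabilities under $\gamma$ and $P_v$ sum to at most $1/3$. It *estimates* if, under every $P_v$, it outputs a unit vector $\hat v$ with $|\langle\hat v,v\rangle|\ge1/2$ with probability at least $2/3$.

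**Theorem 3.3.** *An $(n,s,p)$-algorithm that estimates satisfies*

$$n\beta^2\gtrsim\min\Big\{\frac{dk}{ps},\frac{d^2}{(ps)^2}\Big\}.$$

*One that detects satisfies the same bound with $d$ included in the minimum.*

### 3.1 Outline of Proof for Theorem 3.3

We work with centered models $Q_v=N(0,I+\rho\Gamma_v)$ of two kinds:

$$\text{(T)}\quad\Gamma_v=vv^T-I/d,\qquad\rho=\frac{\beta}{1+\beta/d};$$

$$\text{(D)}\quad\Gamma_v=vv^T-\operatorname{diag}(vv^T),\qquad\rho=\frac\beta{1+\beta/k}.$$

Model (T) is a rescaling of $P_v$. Model (D) is used in Section 4. In both, $\operatorname{tr}\Gamma_v=0$, $\|\Gamma_v\|_F\le1$ and $\rho\le\beta$.

For a deterministic algorithm, let $\mathrm{TV}_v$ be the total variation distance between the laws of its final state under $Q_v$ and under $\gamma$. We show that $\mathbb E_\pi\mathrm{TV}_v$ is small, in three steps.

1. We cap the likelihood ratio of the memory state after each sample. The mass lost is controlled by sums over dyadic intervals of time.
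2. We replace the likelihood ratio of each sample by a weighted quadratic form.
3. We bound the amount by which conditioning on one memory state can shift these quadratic forms.

### 3.2 Capped Likelihood Ratios and Quadratic Forms

Fix a deterministic algorithm. Unless otherwise indicated, $\mathbb P$ and $\mathbb E$ refer to independent samples from $\gamma$. Let $L_v=dQ_v/d\gamma$.

Let $W_u$ list the states at the ends of the first $p-1$ passes, together with the states after sample $u$ in all $p$ passes. It takes at most $2^{2ps}$ values. For $p=1$ it is just the current state.

A proposed value of $W_u$ is correct exactly when $X_{\le u}$ and $X_{>u}$ each carry the listed states to their listed successors. The event that $W_u$ takes a given value is therefore a product set, which gives the following property.

**(M)** Given $W_u$, the blocks $X_{\le u}$ and $X_{>u}$ are independent. Each $W_t$ with $t\le u$ is a function of $(W_u,X_{\le t})$, and each $W_t$ with $t\ge u$ is a function of $(W_u,X_{>u})$.

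A *dyadic interval* is a set of integers $I=(j2^i,(j+1)2^i]\subseteq(0,n]$. For any interval $I$ write $W_I=W_{\max I}$. Let $\tau=1/(100(1+\log_2n))$.

**Lemma 3.4 (Capping).** *For each $v$ there are functions $w_u^v$ of $W_u$, with values in $[0,2]$, such that*

$$\mathrm{TV}_v\le\frac1{100}+|\mathbb ED_{(0,n]}|+\sum_{I\text{ dyadic}}\mathbb E\big(\mathbb E[D_I\mid W_I]-\tau\big)_+,$$

*where $D_I=\sum_{u\in I}w^v_{u-1}(L_v(X_u)-1)$.*

**Lemma 3.5 (Quadratic surrogate).** *Let $X=(y+y')/\sqrt2$, with $y,y'$ independent draws from $\gamma$. In either model there are functions $h_v\ge0$ with the following properties.*

*(i) $\mathbb E\,\big|L_v(X)-1-\rho\,\mathbb E[h_v(y')\,y^T\Gamma_vy\mid X]\big|\le\nu$.*

*(ii) $h_v(z)\le\min\{2e^{\rho\langle v,z\rangle^2},\tfrac12\nu^{-1/4}\}$, and $h_v(z)=0$ if $\|z\|_\infty>3\sqrt\Lambda$.*

*(iii) For every $z$ and every symmetric matrix $B$,*

$$\mathbb E_\pi\big[h_v(z)^2\langle\Gamma_v,B\rangle^2\big]\le C\Big(\frac{\|\operatorname{diag}B\|_F^2}{dk}+\frac{\|B\|_F^2}{d^2}\Big).$$

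*In model (D) the first term on the right is absent.*

From now on write $X_u=(y_u+y_u')/\sqrt2$. Let $\mathcal F_u$ be generated by $y_u'$ and all $y_t,y_t'$ with $t<u$. Define

$$\omega_u^v=w_{u-1}^v\,h_v(y_u'),\qquad Y_I(v)=\rho\,\mathbb E\Big[\sum_{u\in I}\omega_u^v\,y_u^T\Gamma_vy_u\ \Big|\ W_I\Big].$$

By Lemma 3.5(i), $Y_I(v)$ is within $2|I|\nu$ of $\mathbb E[D_I\mid W_I]$ in $L^1$. Hence

$$\mathrm{TV}_v\le\frac1{50}+|\mathbb EY_{(0,n]}(v)|+\sum_{I\text{ dyadic}}\mathbb E\big(Y_I(v)-\tau\big)_+.\tag{2}$$

**Lemma 3.6 (Effect of conditioning).** *Let $W$ be a function of the data with finitely many values, and put $\kappa(m)=\log(1/\mathbb P(W=m))$. Let $\mathbb E_u$ denote expectation given $(\mathcal F_u,W)$. There are $(\mathcal F_u,W)$-measurable $\kappa_u\ge0$ with $\mathbb E[\sum_u\kappa_u\mid W]\le\kappa(W)$ such that every $(\mathcal F_u,W)$-measurable matrix $R$ satisfies*

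$$\mathbb E_u\,y_u^TRy_u-\operatorname{tr}R\le\sqrt{2\kappa_u}\,\Big(\|R\|_F+\sqrt{\mathbb E_u\|Ry_u\|^2}\Big),\tag{3}$$

$$\mathbb E_u\,y_u^TRy_u-\operatorname{tr}R\le\sqrt{8\kappa_u}\,\|R\|_F+2\kappa_u\|R\|_{\rm op}.\tag{4}$$

### 3.3 Proof of Theorem 3.3

We use model (T). Fix an interval $I$ and apply Lemma 3.6 with $W=W_I$. Put $B_u=\mathbb E_uy_uy_u^T-I_d$, which does not depend on $v$.

By (M), $\omega_u^v$ is $(\mathcal F_u,W)$-measurable for $u\in I$. Thus $Y_I(v)=\rho\,\mathbb E[\sum_{u\in I}\omega^v_u\langle\Gamma_v,B_u\rangle\mid W]$. Minkowski's inequality and Lemma 3.5(iii) give

$$\|Y_I\|_{L^2(\pi)}\le C\beta\;\mathbb E\Big[\sum_{u\in I}\Big(\frac{\|\operatorname{diag}B_u\|_F}{\sqrt{dk}}+\frac{\|B_u\|_F}d\Big)\,\Big|\,W\Big].$$

A diagonal $R$ with $\|R\|_F=1$ has $\|Ry\|\le\|y\|_\infty$. Maximizing (3) over such $R$, and (4) over all $R$ with $\|R\|_F=1$, we get

$$\|\operatorname{diag}B_u\|_F\le\sqrt{2\kappa_u}\Big(1+\sqrt{\mathbb E_u\|y_u\|_\infty^2}\Big),\qquad\|B_u\|_F\le\sqrt{8\kappa_u}+2\kappa_u.$$

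By Cauchy–Schwarz and $k\le d$,

$$\mathbb E_\pi Y_I^2\le C\beta^2\Big(\frac{\kappa(W)}{dk}\sum_{u\in I}\mathbb E\big[1+\|y_u\|_\infty^2\mid W\big]+\frac{\kappa(W)^2}{d^2}\Big).$$

Since $\mathbb P(\kappa(W)>2ps+t)\le e^{-t}$, we have $\mathbb E\kappa(W)^2\le C(ps)^2$. Also $\mathbb E\|y_u\|_\infty^4\le C\log^2d$. Another use of Cauchy–Schwarz yields

$$\mathbb E_\pi\mathbb E\,Y_I^2\le C\beta^2\Big(\frac{|I|\,ps\log d}{dk}+\frac{(ps)^2}{d^2}\Big).$$

There are at most $2n$ dyadic intervals, of total length at most $n(1+\log_2n)$, and $(x-\tau)_+\le x^2/(4\tau)$. So (2) gives $\mathbb E_\pi\mathrm{TV}_v\le1/20$ whenever

$$n\beta^2\le\ell^{-C}\min\{dk/(ps),\,d^2/(ps)^2\}.$$

Now take an algorithm for $P_v$ with such an $n$. Multiply each input by $\sqrt{1+\beta/d}$, which maps $Q_v$ to $P_v$, and apply the bound for each value of the seed.

Under $\gamma$ an output $\hat v$ is independent of $v\sim\pi$, so $\mathbb E\langle\hat v,v\rangle^2=1/d$. Estimation therefore succeeds with average probability at most $4/d+1/20<2/3$.

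For detection, the scaling maps $\gamma$ to $N(0,(1+\beta/d)I)$. The $\chi^2$ divergence of $n$ such samples from $\gamma^{\otimes n}$ is

$$(1-\beta^2/d^2)^{-nd/2}-1\le e^{n\beta^2/d}-1.$$

If also $n\beta^2\le d/100$, the rejection probabilities under the null and under a random alternative differ by less than $1/5$. Detection requires a difference of at least $2/3$. ∎

## 4 The $k^2$ Barrier Holds in Sublinear Memory

**Theorem 4.1.** *Let $s\le d/(\beta\ell^C)$. An $(n,s,1)$-algorithm that estimates satisfies*

$$n\beta^2\gtrsim\min\{k^2,\,d^2/s\}.$$

*One that detects satisfies the same bound with $d$ included in the minimum.*

In particular, if $\beta\le\ell^{-b-C}$, the theorem covers algorithms that use $d\ell^b$ bits.

The proof of Theorem 3.3 cannot give this result. When $s\gg d/k$, stored sample variances can make $\mathrm{TV}_v$ large in model (T), although an observer who does not know $v$ cannot use them. We therefore remove the diagonal by a reduction to the following statement.

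**Proposition 4.2.** *In model (D), suppose that $p=1$, $\beta s\le\ell^{-C}d$ and $n\beta^2\le\ell^{-C}\min\{k^2,d^2/s\}$. Then $\mathbb E_\pi\mathrm{TV}_v\le1/20$.*

### 4.1 Removing the Diagonal

*Proof of Theorem 4.1.* Suppose $n\beta^2\le\ell^{-C}\min\{k^2,d^2/s\}$, and put $\delta=\beta/k$. Consider two laws for a column of the data matrix, $G_0=N(0,I_n)$ and $G_1=N(0,(1+\delta)I_n)$. Under $G_1$,

$$\log\frac{dG_1}{dG_0}=\frac\delta2\chi_n^2-\frac n2\log(1+\delta)\le\frac\delta2(\chi_n^2-n)+\frac{n\delta^2}4.$$

With probability at least $1-\nu$ we have $\chi_n^2-n\le2\sqrt{n\Lambda}+2\Lambda$, and then the right side is at most $\log2$. So $(G_1-2G_0)_+$ has mass at most $\nu$.

Let $G_2$ be the probability measure proportional to $(2G_0-G_1)_+$. The normalizing constant is at least one. Hence $(G_1+G_2)/2\le\max\{G_1/2,G_0\}$, and this mixture is within $\nu$ of $G_0$ in total variation.

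Use the seed to draw $d'=k+\mathrm{Bin}(d-k,1/2)$ and a uniformly random injection $[d']\to[d]$. Given a stream in dimension $d'$, multiply it by $\sqrt{1+\delta}$ and place its columns according to the injection. Fill the other columns with independent draws from $G_2$, also taken from the seed. This transformation uses no memory.

Let $v'$ be a uniform spike in dimension $d'$, and let $v$ be its image. Then $v\sim\pi$. Given $v$, each coordinate outside $S$ lies in the image of the injection independently with probability $1/2$. The columns outside $S$ are thus independent with law $(G_1+G_2)/2$. Up to total variation $d\nu$, the transformed data have the following laws given $v$.

* If the input is drawn from $Q_{v'}$ in model (D), the law is $P_v^{\otimes n}$.
* If the input is standard Gaussian, the law is $G_S$, which has independent $G_1$ columns on $S$ and $G_0$ columns elsewhere.

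With probability at least $0.99$ we have $d'\ge d/3$, and then Proposition 4.2 applies in dimension $d'$ for each seed. For standard Gaussian input, the output is independent of $v'$ given the seed. So estimation succeeds with average probability at most $12/d+1/20+1/100+d\nu<2/3$.

For detection it remains to compare $\mathbb E_SG_S$ with the null. For independent supports $S$ and $S'$, the sampling inequality gives

$$1+\chi^2\big(\mathbb E_SG_S\,\big\|\,\gamma^{\otimes n}\big)=\mathbb E\,(1-\delta^2)^{-n|S\cap S'|/2}\le\exp\Big(\frac{k^2}d\cdot2n\delta^2\Big)=e^{2n\beta^2/d}.$$

If $n\beta^2\le d/100$, all the errors sum to less than $1/5$, and detection fails. ∎

### 4.2 Two Uniform Bounds

The memory state may single out a small set of spikes that agree with the data. The next two lemmas control averages over such a set. We assume the hypotheses of Proposition 4.2 and put $K=s+\Lambda$.

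Given a probability measure $\pi_0$ on a finite set, call a measure $\lambda$ *admissible* if it has mass at most one and $\lambda\le\nu^{-2}\pi_0$.

**Lemma 4.3 (Averaged weights).** *If $\lambda$ is admissible for $\pi$, then $\int h_v(z)^2\,d\lambda(v)\le50$ outside a set of $z$ of Gaussian measure at most $e^{-4K}$.*

**Lemma 4.4 (Data-dependent averages).** *Fix $\pi_0$ and an interval $I$ of length $N$. Each of the following statements holds with probability at least $1-\nu^4$, simultaneously for all admissible $\lambda$.*

*(a) Let the vectors $a_u^\alpha$ be $\mathcal F_u$-measurable, and put $a_u=\int a_u^\alpha\,d\lambda(\alpha)$. Then $\max_{u\in I}\|y_u\|_\infty\le3\sqrt\Lambda$ and*

$$\sum_{u\in I}\langle a_u,y_u\rangle^2\le C\Lambda\sum_{u\in I}\|a_u\|^2+C\Lambda^2\max_{u\in I}\int\|a_u^\alpha\|_1^2\,d\lambda.$$

*(b) Let the variables $\xi_u^\alpha$ be functions of $(\mathcal F_u,y_u)$ that are symmetric given $\mathcal F_u$. Then*

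$$\int\sum_{u\in I}\xi_u^\alpha\,d\lambda\le7\Lambda\sqrt N+\frac1{2\sqrt N}\sum_{u\in I}\int(\xi_u^\alpha)^2\,d\lambda.$$

### 4.3 Proof of Proposition 4.2

With one pass, $\omega_u^v$ is $\mathcal F_u$-measurable. Hence $\mathbb EY_{(0,n]}(v)=0$, and only the sum in (2) remains. Fix a dyadic interval $I$ of length $N$, and let $W=W_I$. All sums over $u$ run over $I$.

For a value $m$ of $W$, let $F=\{v:Y_I(v)>\tau\}$ and $\epsilon=\pi(F)$. If $\epsilon>0$, put $\mu=\pi(\cdot\mid F)$ and

$$A_u=\mathbb E_\mu[\omega_u^v\Gamma_v],\qquad g=\mathbb E_\mu Y_I(v)=\rho\,\mathbb E\Big[\sum_uy_u^TA_uy_u\,\Big|\,W=m\Big].$$

Then $g>\tau$ and $\mathbb E_\pi(Y_I-\tau)_+\le\epsilon g$. Since $\mu\le\pi/\epsilon$, Cauchy–Schwarz and Lemma 3.5(iii) give $\langle A_u,B\rangle\le C\|B\|_F/(d\sqrt\epsilon)$ for all symmetric $B$. That is,

$$\|A_u\|_F\le\frac C{d\sqrt\epsilon}.\tag{5}$$

**Regular stat.** Apply Lemma 4.4(a), once for each $j\in[d]$, and Lemma 4.4(b) to

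$$a_u^{(v,i)}=kv_iv_j\,\omega_u^v\,e_i,\qquad\xi_u^{(v,i,j)}=kv_iv_j\,\omega_u^v\,y_{ui}y_{uj}\quad(i\ne j).$$

In both cases $\pi_0$ is the product of $\pi$ with the uniform law on the indices. Let $\mathcal E$ be the event that all these conclusions hold. It does not depend on $m$, and $\mathbb P(\m E^c)\le\nu^3$.

Call $m$ *regular* if

$$\epsilon\ge\nu,\qquad\mathbb P(W=m)\ge e^{-K},\qquad\mathbb P(\mathcal E^c\mid W=m)\le\nu^2.$$

The probability that $W$ is irregular and an independent $v\sim\pi$ lies in $F$ is at most $3\nu$. Also $\mathbb EY_I^2\le4N^2\nu^{-1/2}$. Irregular states therefore contribute at most $4N\nu^{1/4}$ to $\mathbb E_\pi\mathbb E(Y_I-\tau)_+$. From now on fix a regular $m$.

**Heavy coordinates.** Define

$$H=\{i:\mu(i\in S)>4k/d\},\qquad Z=|S\cap H|,\qquad a=k|H|/d.$$

The sampling inequality gives $\mathbb E_\pi e^Z\le e^{2a}$. Therefore

$$4a\le\mathbb E_\mu Z\le\log\mathbb E_\mu e^Z\le\Lambda+2a.$$

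It follows that $a\le\Lambda/2$ and $\mathbb E_\mu e^Z\le\nu^{-2}$, so

$$\mu(Z>4\Lambda)\le\nu^2.\tag{6}$$

The measure $\mu$ is admissible, and so is $\frac d{4k}\mathbf 1\{j\in S\}\mu$ for each $j\notin H$. Call a time $u$ *good* if

$$\mathbb E_\mu(\omega_u^v)^2\le200\quad\text{and}\quad\mathbb E_\mu\big[(\omega_u^v)^2\mathbf 1\{j\in S\}\big]\le800\,k/d\ \text{ for all }j\notin H.\tag{7}$$

For fixed $m$, this is an $\mathcal F_u$-measurable event. By Lemma 4.3, all times are good except with conditional probability at most $N(d+1)e^{-3K}\le\nu^2$ given $W=m$.

Let $\mathcal G$ be the event that $\mathcal E$ holds and all times are good. Then $\mathbb P(\mathcal G^c\mid W=m)\le2\nu^2$. The Gaussian tail bound gives $\mathbb E[\|y_u\|^4\mid W=m]\le C(d+K)^2$, and hence

$$\nu^{-1/2}\,\mathbb E\Big[\mathbf 1_{\mathcal G^c}\sum_u\|y_u\|^2\,\Big|\,W=m\Big]\le C\nu^{1/2}N(d+K)\le\frac1d.\tag{8}$$

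Every block of $A_u$ has norm at most $\nu^{-1/4}$. So (8) bounds the contribution of $\mathcal G^c$ in each of the three estimates below.

Split $A_u$ into the blocks $A_u^{00}$ on $H^c\times H^c$, $A_u^{01}$ on $H^c\times H$ and its transpose, and $A_u^{11}$ on $H\times H$. We pad each block with zeros to a $d\times d$ matrix, which has zero trace.

**The light block.** Let $e$ be a unit vector supported on $H^c$. By (7) and Cauchy–Schwarz,

$$\mathbb E_\mu\Big[\omega_u^v\sum_je_j^2v_j^2\Big]\le C/d$$

at a good time. By Hoeffding's inequality for the signs, $\langle e,v\rangle^2\le6\Lambda\sum_je_j^2v_j^2$ outside a set of $\pi$-measure $2\nu^3$, and thus of $\mu$-measure at most $2\nu^2$. Therefore $\|A_u^{00}\|_{\rm op}\le C\Lambda/d$ at good times.

Apply (4) and (5) at good times, and (8) at the others. Since $\kappa(m)\le K$,

$$\mathbb E\Big[\sum_uy_u^TA_u^{00}y_u\,\Big|\,W=m\Big]\le\frac{C\sqrt{NK}}{d\sqrt\epsilon}+\frac{C\Lambda K}d.\tag{9}$$

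**The mixed block.** Put $r=17\Lambda k/d$. For $j\notin H$ define

$$\lambda_j(v,i)=r^{-1}\mu(v)\,\mathbf 1\{j\in S,\ i\in S\cap H\}.$$

By (6), its mass is at most $(16\Lambda k/d+k\nu^2)/r\le1$. Its density is at most $d^2/\nu$, so it is admissible. By (6) and (7), at good times

$$\int\|a_u^{(v,i)}\|_1^2\,d\lambda_j\le r^{-1}\big(4\Lambda\cdot800\,k/d+k\nu^{3/2}\big)\le C.$$

Row $j$ of $A_u^{01}$ equals $(r/k)\int a_u^{(v,i)}d\lambda_j$. Summing Lemma 4.4(a) over the rows, we find that on $\mathcal G$

$$\sum_u\|A_u^{01}y_u\|^2\le C\Lambda\sum_u\|A_u^{01}\|_F^2+\frac{C\Lambda^4}d.$$

Now (3), (5), (8) and Cauchy–Schwarz give

$$\mathbb E\Big[\sum_uy_u^TA_u^{01}y_u\,\Big|\,W=m\Big]\le C\Lambda^2\Big(\frac{\sqrt{NK}}{d\sqrt\epsilon}+\sqrt{\frac Kd}\Big).\tag{10}$$

**The heavy block.** By (6), the measure

$$\lambda(v,i,j)=\frac{\mu(v)}{17\Lambda^2}\,\mathbf 1\{i,j\in S\cap H\},\qquad i\ne j,$$

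is admissible. On $\mathcal G$, the bounds (6), (7) and $\|y_u\|_\infty\le3\sqrt\Lambda$ give $\int\xi_u^2\,d\lambda\le C\Lambda^2$. So on $\mathcal G$, Lemma 4.4(b) yields

$$\sum_uy_u^TA_u^{11}y_u=\frac{17\Lambda^2}k\int\sum_u\xi_u\,d\lambda\le\frac{C\Lambda^4\sqrt N}k.\tag{11}$$

**Conclusion.** Combining (8)–(11), we obtain

$$g\le C\Lambda^4\beta\Big(\frac{\sqrt N}k+\frac Kd+\sqrt{\frac Kd}\Big)+C\Lambda^4\beta\,\frac{\sqrt{NK}}{d\sqrt\epsilon}.$$

The hypotheses make the first term at most $\tau/2$. Since $g>\tau$, the second term is at least $g/2$. Hence

$$\epsilon g\le\frac{\epsilon g^2}\tau\le\frac{C\Lambda^8\beta^2NK}{\tau d^2}.$$

Both this bound and the contribution of the irregular states are proportional to $N$. Summing over dyadic intervals in (2) gives

$$\mathbb E_\pi\mathrm{TV}_v\le\frac1{50}+n(1+\log_2n)\Big(\frac{C\Lambda^8\beta^2K}{\tau d^2}+4\nu^{1/4}\Big)\le\frac1{20}.\qquad∎$$

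## 5 The Lower Bounds Are Attained

**Theorem 5.1.** *Let $\ell^C\le s\le d$.*

*(a) Detection is possible in $p$ passes with $n\beta^2\lesssim\min\{d,\ k^2+dk/(ps)\}$.*

*(b) If $s\ge k\ell^C$, then $\pm v$ can be recovered exactly in one pass, with probability at least $2/3$ and $n\beta^2\lesssim\min\{d^2/s,\ k^2+dk/s\}$.*

*Proof.* For fixed unit vectors $a$ and $e$, the variable $\langle a,X\rangle\langle e,X\rangle-\langle a,e\rangle$ has mean $\beta\langle a,v\rangle\langle e,v\rangle$ and bounded subexponential norm. Its average over $N\ge\ell$ fresh samples has error at most $C\sqrt{\ell/N}$, except with probability $\nu$.

We round summands to multiples of $\nu$, which changes only the constant in this error bound. Each running sum then takes $O(\ell)$ bits. We use a union bound over all the averages, and take all random choices from the seed.

*(a)* The mean of $\|X\|^2$ is $d$ or $d+\beta$, and its variance is $O(d)$. One counter therefore detects with $O(d/\beta^2)$ samples.

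Alternatively, draw $\lceil3d/k\rceil$ random coordinates. With probability at least $1-e^{-3}$, one of them lies in $S$. Estimate each of their variances to within $\beta/(3k)$, using $O(\ell k^2/\beta^2)$ samples. We can process $\Omega(s/\ell)$ coordinates at a time and divide the batches among the passes. This gives $n\beta^2\lesssim k^2+dk/(ps)$, and it also identifies a coordinate of $S$.

*(b)* We first describe a growth step. Suppose we hold a unit vector $a$ with $\langle a,v\rangle^2\ge\alpha$, for a known $\alpha\ge1/k$. Taking $e=e_i$ above, $O(\ell k/(\alpha\beta^2))$ samples determine $\operatorname{sign}(\langle a,v\rangle)\,v_i$ exactly.

Scan the coordinates in random order, $\Omega(s/\ell)$ at a time, until $j=\min\{k,\lceil2\alpha k\rceil\}$ support coordinates have been found. With probability at least $1-\nu$ this examines $O(\ell\alpha d)$ coordinates. Replace $a$ by the normalized signed indicator of the $j$ coordinates. Then $\langle a,v\rangle^2=j/k\ge\min\{1,2\alpha\}$.

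Repeating this step $O(\ell)$ times recovers $\pm v$. It uses $O(k\ell)$ additional bits, and its sample cost satisfies

$$n\beta^2\lesssim k/\alpha+dk/s.\tag{12}$$

If $k^2\le d^2/s$, start from the coordinate found in part (a), with $\alpha=1/k$.

If $k^2>d^2/s$, restrict the data to $b=\lfloor s/(C\ell)\rfloor$ random coordinates. Here $kb/d\ge\sqrt s/(C\ell)$ exceeds a large multiple of $\ell$. So with probability at least $1-\nu$, the restriction $\bar v$ of $v$ has $\|\bar v\|^2\ge b/(2d)$. Put $\beta'=\beta b/(2d)$.

Draw a uniform unit vector $a\in\mathbb R^b$. With probability at least $0.9$, its correlation $c=|\langle a,\bar v\rangle|/\|\bar v\|$ is at least $1/(10\sqrt b)$. Using $O(\ell b/\beta'^2)$ samples, estimate the vector $\beta\langle a,\bar v\rangle\bar v$ with error at most $\beta'/(100\sqrt b)$ in each coordinate and in the direction of $\bar v$.

The estimate has a component of size at least $0.9\beta'c$ along $\bar v$, and an orthogonal component of size at most $\beta'/100$. After normalization its correlation is at least $\min\{2c,1/2\}$. Thus $O(\ell)$ iterations reach $\alpha=b/(8d)$, at a cost of $n\beta^2\lesssim d^2/s$. Finally apply (12), noting that $k/\alpha\lesssim dk/s\le d^2/s$. ∎

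**Corollary 5.2.** *For one pass and $\ell^C\le s\le d/\ell^C$, the optimal sample size for detection is*

$$n\asymp\beta^{-2}\min\{d,\ k^2+dk/s\}.$$

*If also $s\ge k\ell^C$, the optimal sample size for estimation is*

$$n\asymp\beta^{-2}\min\{d^2/s,\ k^2+dk/s\}.$$

*For $p$ passes with $s\ge\ell^C$ and $ps\le\max\{d/k,\sqrt d\}$, the optimal sample size for detection is*

$$n\asymp\beta^{-2}\min\{d,\ dk/(ps)\}.$$

*Proof.* Theorem 5.1 gives the upper bounds. If $ps\le d/k$, then $k^2\le dk/(ps)\le d^2/(ps)^2$, and Theorem 3.3 matches them. If $d/k<ps\le\sqrt d$, then Theorem 3.3 gives $n\beta^2\gtrsim d$. For one pass with $s>d/k$, we have $dk/s<k^2$ and $d^2/s\ge d$, so Theorem 4.1 matches them. ∎

**Remark 5.3.** Some condition like (1) is needed. Take $k=1$ and a constant $\beta$. The largest coordinate of a sample is then the planted one with probability $d^{-1/(1+\beta)+o(1)}$, and each candidate can be checked with $O(\log d)$ samples. So logarithmic memory suffices with polynomially fewer than $d$ samples.

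## 6 Proofs of Technical Results

### 6.1 Proof of Lemma 3.4

Fix $v$ and put $\eta=1/100$. Define

$$w_0=1,\qquad\tilde w_u=\mathbb E[w_{u-1}L_v(X_u)\mid W_u],\qquad w_u=\min\{\tilde w_u,1+\eta\}.$$

By (M) and induction, $w_u\le\mathbb E[\prod_{t\le u}L_v(X_t)\mid W_u]$. In particular, $w_n$ is a lower bound on the likelihood ratio of $W_n$. Hence

$$\mathrm{TV}_v\le\mathbb E(1-w_n)_+\le\eta+1-\mathbb Ew_n.$$

Let $\sigma$ be the last time at which $\tilde w_u>1+\eta$, with $\sigma=0$ if there is none. The event $\{\sigma<u\}$ is determined by $(W_u,X_{>u})$. By (M),

$$\mathbb E[w_u\mathbf 1\{\sigma\le u\}]=(1+\eta)\,\mathbb P(\sigma=u)+\mathbb E[w_{u-1}L_v(X_u)\mathbf 1\{\sigma<u\}].$$

Summing over $u$ gives $\mathbb Ew_n=1+\eta\,\mathbb P(\sigma\ge1)+\mathbb ED_{(\sigma,n]}$. Equivalently,

$$1-\mathbb Ew_n=-\mathbb ED_{(0,n]}+\mathbb E\big[(D_{(0,\sigma]}-\eta)\mathbf 1\{\sigma\ge1\}\big].$$

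The binary expansion of $\sigma$ partitions $(0,\sigma]$ into at most $1+\log_2n$ dyadic intervals. Let $E_I$ be the event that $I$ is one of them. The last expectation is at most $\sum_I\mathbb E[(D_I-\tau)\mathbf 1_{E_I}]$.

The event $E_I$ says that $\sigma$ lies in a fixed subset of $[\max I,n]$. It is therefore determined by $(W_I,X_{>\max I})$. By (M), it is independent of $D_I$ given $W_I$. So each term is at most $\mathbb E(\mathbb E[D_I\mid W_I]-\tau)_+$. ∎

### 6.2 Proof of Lemma 3.5

Let $L_{v,t}$ be the density of $N(0,I+2t\rho\Gamma_v)$ with respect to $\gamma$, and put $\bar L_v=\int_0^1L_{v,t}\,dt$. We first show that

$$L_v(X)-1=\rho\,\mathbb E[\bar L_v(y')\,y^T\Gamma_vy\mid X].\tag{13}$$

Multiply both sides by $e^{i\langle\zeta,X\rangle}$ and take expectations. With $q=\rho\,\zeta^T\Gamma_v\zeta/2$, the left side gives $e^{-\|\zeta\|^2/2}(e^{-q}-1)$. Since $\operatorname{tr}\Gamma_v=0$, the right side gives

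$$\Big(e^{-\|\zeta\|^2/4}\int_0^1e^{-tq}\,dt\Big)\Big(-q\,e^{-\|\zeta\|^2/4}\Big).$$

These are equal for all $\zeta$, which proves (13).

Let $h_v(z)=\bar L_v(z)$ if

$$\|z\|_\infty\le3\sqrt\Lambda,\qquad|\langle v,z\rangle|\le3\sqrt\Lambda,\qquad\|z_S\|^2\le9(k+\Lambda),$$

and let $h_v(z)=0$ otherwise. Each covariance $I+2t\rho\Gamma_v$ is at most $\frac32I$. Gaussian and chi-square tail bounds therefore give $\mathbb E[\bar L_v(y')-h_v(y')]\le\nu$. Since $\rho\,\mathbb E|y^T\Gamma_vy|\le1$, part (i) follows.

For $A=2t\rho\Gamma_v$ we have $I-(I+A)^{-1}\preceq A\preceq2\rho vv^T$. Since $A$ is traceless and $\|A\|_F\le1/2$, we also have $\log\det(I+A)\ge-\|A\|_F^2$. Hence $L_{v,t}(z)\le2e^{\rho\langle v,z\rangle^2}$. Together with $\rho\le1/200$, this gives (ii).

For (iii), condition on $S$. We may assume $\|z_S\|^2\le9(k+\Lambda)$, since otherwise $h_v(z)=0$. Over the random signs, $\langle v,z\rangle$ is sub-Gaussian with variance proxy $\|z_S\|^2/k$. Since $\rho(k+\Lambda)\le k/200$,

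$$\mathbb E[h_v(z)^4\mid S]\le16\,\big(1-8\rho\|z_S\|^2/k\big)^{-1/2}\le20.$$

Given $S$, the quantity $\langle\Gamma_v,B\rangle$ has degree at most two in the signs. Cauchy–Schwarz and hypercontractivity bound the left side of (iii) by $C\,\mathbb E_\pi\langle\Gamma_v,B\rangle^2$.

The off-diagonal entries contribute

$$\frac{2k(k-1)}{k^2d(d-1)}\sum_{i\ne j}B_{ij}^2\le\frac{2\|B\|_F^2}{d^2}$$

to this second moment. The diagonal contributes nothing in model (D). In model (T) it contributes the variance of $k^{-1}\sum_{i\in S}B_{ii}$, which is at most $\|\operatorname{diag}B\|_F^2/(dk)$. The cross term has mean zero. ∎

### 6.3 Proof of Lemma 3.6

Let $\kappa_u$ be the relative entropy, with respect to $\gamma$, of the law of $y_u$ given $(\mathcal F_u,W)$. Given $W=m$, the whole sequence $(y_1',y_1,y_2',y_2,\dots)$ has relative entropy $\kappa(m)$ with respect to its unconditional law. The chain rule gives $\mathbb E[\sum_u\kappa_u\mid W=m]\le\kappa(m)$.

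Conditionally on $(\mathcal F_u,W)$, couple $y=y_u$ to $z\sim\gamma$ with $\mathbb E_u\|y-z\|^2\le2\kappa_u$. Then (3) follows by applying Cauchy–Schwarz to

$$y^TRy-z^TRz=\langle y-z,Ry\rangle+\langle R^Tz,y-z\rangle.$$

Finally, $(\mathbb E_u\|Ry\|^2)^{1/2}\le\|R\|_F+\sqrt{2\kappa_u}\,\|R\|_{\rm op}$, which gives (4). ∎

### 6.4 Proof of Lemma 4.3

Let $\mathcal Z$ be the set of $x$ with $\|x\|_\infty\le3\sqrt\Lambda$ and $\int e^{4\rho\langle v,x\rangle^2}d\lambda\le4$. The integral has Gaussian mean at most $(1-8\rho)^{-1/2}$, so $\gamma(\mathcal Z)\ge1/2$.

By concentration, every $z$ outside a set of measure $e^{-4K}$ can be written as $z=x+\delta$, with $x\in\mathcal Z$ and $\|\delta\|^2\le8K$. We may assume $\|z\|_\infty\le3\sqrt\Lambda$, since otherwise $h_v(z)=0$ for all $v$. Then $\|\delta\|_\infty^2\le36\Lambda$.

Apply a Chernoff bound to the support and Hoeffding's inequality to the signs. Outside a set of $\pi$-measure $3\nu^3$,

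$$\langle v,\delta\rangle^2\le\frac{6\Lambda}k\|\delta_S\|^2\le6\Lambda\Big(\frac{16K}d+\frac{108\Lambda^2}k\Big).$$

The hypotheses of Proposition 4.2, with $n\ge1$, make the right side at most $1/(4\rho)$. For these $v$, Lemma 3.5(ii) gives $h_v(z)^2\le4e\cdot e^{4\rho\langle v,x\rangle^2}$. The remaining $v$ have $\lambda$-measure at most $3\nu$. Therefore

$$\int h_v(z)^2\,d\lambda\le16e+3\nu^{1/2}\le50.\qquad∎$$

### 6.5 Proof of Lemma 4.4

*(a)* Add an index $0$ with $a_u^0=0$, and let $\pi_1$ be the equal mixture of $\pi_0$ and the point mass at $0$. For a $q$-tuple of indices, let $\hat a_u$ be the average of the corresponding vectors, and put

$$\mathcal N=\#\{u\in I:|\langle\hat a_u,y_u\rangle|>3\sqrt\Lambda\,\|\hat a_u\|\}.$$

For a fixed tuple, each of these events has probability at most $2\nu^{9/2}$ given $\mathcal F_u$. Hence $\mathbb Ee^{\Lambda\mathcal N}\le2$. By Markov's inequality and a union bound, with probability at least $1-\nu^4$ we have $\max_u\|y_u\|_\infty\le3\sqrt\Lambda$ and

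$$\int e^{\Lambda\mathcal N}\,d\pi_1^{\otimes q}\le\nu^{-5q}\quad\text{for all }q\ge1.$$

Fix data in this event and an admissible $\lambda$. Put the missing mass of $\lambda$ at the index $0$, so that $\lambda\le\nu^{-3}\pi_1$. Jensen's inequality gives

$$\int\mathcal N\,d\lambda^{\otimes q}\le8q.\tag{14}$$

Since $\mathcal N$ is invariant under scaling, we may assume $\max_u\int\|a_u^\alpha\|_1^2\,d\lambda=1$. Put $b_u=\langle a_u,y_u\rangle$, so that $|b_u|\le3\sqrt\Lambda$. For $0<t\le3\sqrt\Lambda$, let

$$U_t=\{u:|b_u|\ge t,\ \|a_u\|\le t/(12\sqrt\Lambda)\},\qquad q=\lceil360\Lambda/t^2\rceil.$$

Draw a tuple from $\lambda^{\otimes q}$. Then $\langle\hat a_u,y_u\rangle$ has mean $b_u$ and variance at most $9\Lambda/q$, and the mean of $\|\hat a_u-a_u\|^2$ is at most $1/q$. By Chebyshev's inequality, with probability at least $1/2$,

$$|\langle\hat a_u,y_u\rangle-b_u|<t/2\quad\text{and}\quad\|\hat a_u-a_u\|\le t/(12\sqrt\Lambda).$$

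If $u\in U_t$, these two inequalities imply that $u$ is counted in $\mathcal N$. So (14) gives $|U_t|\le16q\le C\Lambda/t^2$.

Every $u$ satisfies one of three conditions: $|b_u|\le24\sqrt\Lambda\|a_u\|$; or $|b_u|\le N^{-1/2}$; or $u\in U_t$ and $|b_u|<2t$, where $t$ is one of $O(\Lambda)$ powers of two. Summing $b_u^2$ over the three cases proves (a).

*(b)* Put

$$T^\alpha=\frac1{\sqrt N}\sum_u\xi_u^\alpha-\frac1{2N}\sum_u(\xi_u^\alpha)^2.$$

Conditional symmetry and $\cosh x\le e^{x^2/2}$ give $\mathbb Ee^{T^\alpha}\le1$. So $\int e^{T^\alpha}d\pi_0\le\nu^{-4}$ with probability at least $1-\nu^4$. On this event, the inequality $x\le6\Lambda+\nu^6e^x$ gives $\int T^\alpha\,d\lambda\le6\Lambda+1$ for every admissible $\lambda$. ∎

## 7 Discussion

Corollary 5.2 determines the one-pass cost of sparse PCA throughout the sublinear memory range. It does not locate the memory size at which the $k^2$ barrier ends. The barrier must end, because about $dk/\beta^2$ bits can store enough samples for exhaustive search. For $k\le\sqrt d$ and constant $\beta$, the range between $d$ and $dk$ bits is not covered by our results.

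For several passes, our detection bounds match only when $ps\le\max\{d/k,\sqrt d\}$. The proof of Theorem 4.1 needs each weight $\omega_u^v$ to be determined before $y_u$ is revealed. With several passes, the weights also depend on the states at the ends of earlier passes.

The lower bounds hold for every class of spikes that contains $\mathcal V$, including all $k$-sparse unit vectors, while the algorithms are stated for entries of equal magnitude. The proofs use random signs, so they do not cover spikes known to be nonnegative. For such spikes the sum of the coordinates carries additional signal, and the optimal tradeoff remains open.
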